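# The Cost of Shared Materials in Optimization over the Equilibria of a Linear Oligopolistic Market

Claude

*Autonomous unpublished manuscript*

**Abstract.** A leader sets $m$ parameters of a linear Cournot market in which $n$ capacitated firms share $\ell$ materials. The leader minimizes a convex quadratic function either over all equilibria or over the variational equilibria only. We show that, for fixed $m$ and $\ell$, the larger feasible set consists in the worst case of $\Theta(n^{m+1})$ convex pieces, whereas the smaller one needs $\Theta(n^{m+\ell+1})$. The first problem reduces to $2^\ell(2n+1)^{m+1}$ convex quadratic programs, and the base 2 is optimal under the strong exponential time hypothesis. The second problem is W[1]-hard with respect to $\ell$, even for one uniform duty and an affine objective. For fixed $m$, $\ell$ and $\delta>0$ we solve it exactly in expected time $n^{m+\ell+1+\delta}$ times a polynomial in the bit length of the coefficients. For $m+\ell\geqslant2$ the exponent $m+\ell+1$ is optimal under the minimum-weight clique hypothesis.

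**Mathematics subject classification:** 90C26, 90C60, 91A10

**Key words:** Convex quadratic bilevel programming, Cournot market, Shared constraints, Variational equilibrium, Parameterized complexity

## 1. Introduction

A linear oligopolistic market consists of $n$ firms making one good and a leader who chooses a vector $t$ of $m\geqslant1$ parameters, such as duties, from a box $T$. Firm $j$ produces $x_j$, and $s:=\sum_jx_j$ is the total output. The price is $\alpha(t)-\beta s$ with $\beta>0$, and the unit cost of firm $j$ is $\gamma_j(t)$, where $\alpha$ and the $\gamma_j$ are affine. Up to the factor $\beta$ and a fixed cost, firm $j$ earns
$$x_j(a_j(t)-s),\qquad a_j:=(\alpha-\gamma_j)/\beta .$$
We call $a_j$ the *intercept* of firm $j$. Any affine intercepts can occur with positive costs, since a constant may be added to $\alpha$ and to all $\gamma_j$. The firms have capacities $\xi_j>0$ and draw on common stocks of $\ell$ materials, so that $x$ lies in
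$$C:=\{x: 0\leqslant x\leqslant \xi,\ Bx\leqslant b\},\qquad B=(b_{kj})\in\mathbb R_+^{\ell\times n},\quad b\in\mathbb R^\ell_+ .$$

A point $x\in C$ is a (generalized Nash) *equilibrium* for $t$ if no firm can raise its profit by a unilateral change that stays in $C$. One equilibrium, called *variational*, is the unique solution of
$$\min\{\tfrac12\|x\|^2+\tfrac12s^2-a(t)^Tx: x\in C\}.\tag{1.1}$$
Let $\mathcal E$ be the set of pairs $(t,x)$ with $t\in T$ and $x$ an equilibrium for $t$. Let $\mathcal V\subset\mathcal E$ be the set of pairs in which $x$ is variational. For a convex quadratic function $f_1$, the leader's problem is either
$$\min\{f_1(t,x):(t,x)\in\mathcal E\}\tag{PE}$$
or
$$\min\{f_1(t,x):(t,x)\in\mathcal V\}.\tag{PV}$$

Muu and Quy [11] use this market to illustrate their branch-and-bound method, which is intended for small $m$ and large $n$. They identify the equilibria with the solutions of (1.1), and so solve the bilevel program (PV). The identification is exact for $\ell=0$, but shared constraints generally create further equilibria [5,15]. We ask what the choice between (PE) and (PV) costs, and how the number of materials enters that cost. One would expect (PV), where the market has a unique response, to be the easier problem. We find the opposite.

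Methods for finding all equilibria of a game with shared constraints are given in [12] and, for affine games with scalar strategies, in [4]. We know of no earlier bound for (PE) that is polynomial in the number of firms. Sugishita and Carvalho [17] prove that linear bilevel and pricing problems are NP-hard with one first-level variable, using a growing number of second-level constraints. Linear bilevel problems parameterized by the size of the second level are studied in [13]. Exponentially long solution paths of parametric quadratic programs appear in [6]. The closest counting result is due to Rörig, Witte and Ziegler [14], who construct $d$-dimensional zonotopes with $n$ zones whose planar sections have $\Omega(n^{d-1})$ vertices. This corresponds to a one-parameter linear program with bounded variables and a fixed number of equations.

In this paper we prove the following.

- For fixed $m$ and $\ell$, the worst-case number of convex pieces is $\Theta(n^{m+1})$ for $\mathcal E$ and $\Theta(n^{m+\ell+1})$ for $\mathcal V$ (Theorems 2.1 and 4.1).
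- For fixed $m$, Problem (PE) is solvable in time $2^\ell$ times a polynomial (Theorem 3.1). The base 2 cannot be lowered under the strong exponential time hypothesis (Theorem 4.4).
- Unless FPT = W[1], Problem (PV) is not solvable in time $F(\ell)$ times a polynomial for any computable $F$. This holds even if $f_1$ is affine and the only parameter is a duty paid equally by all firms (Theorem 4.3).
- For fixed $m$ and $\ell$, a randomized algorithm solves (PV) with any exponent of $n$ above $m+\ell+1$ (Theorem 3.2). If $m+\ell\geqslant2$, no exponent below $m+\ell+1$ is possible under the minimum-weight clique hypothesis (Theorem 4.2).

The upper bounds use three known ideas: describing a firm's reply by the total output [16], searching in the space of multipliers [10], and random sampling of hyperplanes [1,7]. The lower bounds use nested zigzags, in the spirit of [14,17]. Their main ingredient is Lemma 4.1, which shows that a market with nonnegative material requirements, driven by a common price, can evaluate a piecewise linear recursion using one material per step.

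## 2. Polyhedral Formulation

Throughout we put
$$d:=m+\ell+1,\qquad [z]_j:=\min\{\xi_j,\max\{0,z\}\}.$$
Firm $j$ is *blocked* at $x\in C$ if $b_{kj}>0$ and $(Bx)_k=b_k$ for some $k$.

**LEMMA 2.1.** *Let $t\in T$ and $x\in C$.*

*(i) $(t,x)\in\mathcal E$ if and only if $x_j\leqslant[a_j(t)-s]_j$ for all $j$, with equality for every firm that is not blocked.*

*(ii) $(t,x)\in\mathcal V$ if and only if there is $\lambda\geqslant0$ with $\lambda^T(b-Bx)=0$ and*
$$x_j=[a_j(t)-s-(B^T\lambda)_j]_j\quad\text{for all }j.\tag{2.1}$$

*Proof.* The profit of firm $j$ is concave in $x_j$, with derivative $a_j(t)-s-x_j$. Since $B\geqslant0$, a decrease is feasible whenever $x_j>0$. So no decrease is profitable exactly when $x_j=0$ or $x_j\leqslant a_j(t)-s$, that is, when $x_j\leqslant[a_j(t)-s]_j$.

A blocked firm cannot increase its output. For any other firm, no increase is profitable exactly when $x_j=\xi_j$ or $x_j\geqslant a_j(t)-s$, that is, when $x_j\geqslant[a_j(t)-s]_j$. This proves (i). Part (ii) restates the Kuhn–Tucker conditions of (1.1). □

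The lemma confirms that $\mathcal V\subset\mathcal E$, with equality for $\ell=0$. The following example shows that one material can separate the two problems.

Let $a=(3,12)$ and $\xi=(6,6)$, with the constraint $5x_1+x_2\leqslant5$. Then $[12-s]_2=6>x_2$ on $C$, so the material is exhausted at every equilibrium. The condition on firm 1 becomes $x_1\leqslant\max\{0,4x_1-2\}$. Hence the equilibria are the point $(0,5)$ and the segment $\{(x_1,5-5x_1):2/3\leqslant x_1\leqslant1\}$. The isolated point is the variational equilibrium, with $\lambda=2$. For $f_1=s$, the optimal values of (PE) and (PV) are 1 and 5.

A *cell* of an arrangement of hyperplanes is the closure of a component of their complement.

**LEMMA 2.2.** *An arrangement of $n$ pairs of parallel hyperplanes in $\mathbb R^p$ has at most*
$$\Phi(n,p):=\sum_{i=0}^p2^i\binom ni\leqslant(2n+1)^p$$
*cells.*

*Proof.* The cases $n=0$ and $p=0$ are trivial. By induction, each hyperplane of the last pair adds at most $\Phi(n-1,p-1)$ cells. Finally, $\Phi(n-1,p)+2\Phi(n-1,p-1)=\Phi(n,p)$. □

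**THEOREM 2.1.** *The set $\mathcal E$ is a union of at most $2^\ell\Phi(n,m+1)$ polytopes, and $\mathcal V$ is a union of at most $2^\ell\Phi(n,d)$ polytopes.*

*Proof.* Consider in the $(t,s)$-space the hyperplanes
$$a_j(t)-s=0,\qquad a_j(t)-s=\xi_j\qquad(j=1,\dots,n).\tag{2.2}$$
On a cell $\Delta$, all the functions $[a_j(t)-s]_j$ are affine. For $J\subset\{1,\dots,\ell\}$ let $E(\Delta,J)$ be the set of $(t,x)\in T\times C$ such that, with $s=\sum_jx_j$,
$$\begin{aligned}&(t,s)\in\Delta,\qquad (Bx)_k=b_k\quad(k\in J),\\&x_j\leqslant[a_j(t)-s]_j\ \text{ for all } j,\ \text{ with equality if } b_{kj}=0\text{ for all }k\in J.\end{aligned}$$
This is a polytope, and it lies in $\mathcal E$ by Lemma 2.1(i). Conversely, a point of $\mathcal E$ lies in $E(\Delta,J)$ when $\Delta$ contains $(t,s)$ and $J$ is its set of exhausted materials.

For $\mathcal V$ we use the hyperplanes
$$a_j(t)-s-(B^T\lambda)_j=0,\qquad a_j(t)-s-(B^T\lambda)_j=\xi_j\tag{2.3}$$
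in the $d$-dimensional $(t,s,\lambda)$-space. Fix a cell, and choose for each $k$ either $\lambda_k=0$ or $(Bx)_k=b_k$. The conditions of Lemma 2.1(ii) then define a polyhedron in $(t,x,\lambda)$. The projections of these polyhedra onto $(t,x)$ are polytopes with union $\mathcal V$. □

## 3. Solution Methods

From now on the data $a,\xi,B,b,T,f_1$ are rational. When they are written over a common denominator, $L$ denotes the largest bit length of the numerators and of that denominator. We use the fact that convex quadratic programs can be solved exactly in polynomial time [8].

### 3.1. ALL EQUILIBRIA

**ALGORITHM 1**

*Start.* Insert the hyperplanes (2.2) one at a time. After each insertion, use linear programming to keep only the sign patterns that are strictly feasible. This lists the cells.

*Search.* For every cell $\Delta$ and every $J$, minimize $f_1$ over $E(\Delta,J)$. Return the best point found.

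**THEOREM 3.1.** *Algorithm 1 solves (PE) in time $2^\ell(2n+1)^{m+1}$ times a polynomial in the input size. The polynomial does not depend on $m$ or $\ell$.*

*Proof.* Correctness follows from the proof of Theorem 2.1. By Lemma 2.2, the first step solves at most $4n\Phi(n,m+1)$ linear programs. The second solves at most $2^\ell\Phi(n,m+1)$ convex quadratic programs. All of them have polynomial size. □

With one parameter, a leader who fears the worst equilibrium can be treated in the same way.

**COROLLARY 3.1.** *Let $m=1$, let $f_1$ be affine and let $\eta$ be rational. One can decide in time $2^\ell$ times a polynomial whether some $t\in T$ satisfies $f_1(t,x)\leqslant\eta$ at every equilibrium $x$ for $t$.*

*Proof.* The projection of $E(\Delta,J)\cap\{f_1>\eta\}$ onto the $t$-axis is an interval. One linear program decides whether it is empty. If it is not, two linear programs over $E(\Delta,J)\cap\{f_1\geqslant\eta\}$ give its endpoints, and two more decide whether it contains them. The answer is positive exactly when these intervals fail to cover $T$, which is checked by sorting. □

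### 3.2. VARIATIONAL EQUILIBRIA

Treating the cells of (2.3) separately would add a constant to the exponent $d$, because $f_1$ has about $n^2$ coefficients. We avoid this by eliminating the firms in stages, using the following result.

**SAMPLING THEOREM** [1,7]. *For each $d$ there is a constant $c_d$ with the following property. Let $r\geqslant2$, and draw $\lceil c_dr\log r\rceil$ members at random from a list of $H$ hyperplanes in $\mathbb R^d$. Triangulate their arrangement into $O((r\log r)^d)$ closed, possibly unbounded, simplices. Then, with probability at least $1/2$, the interior of every simplex meets at most $H/r$ members of the list.*

Put $z=(t,s,\lambda)$, and let $x_j(z)$ be the right-hand side of (2.1). A *node* is a polyhedron $Z\subset\mathbb R^d$ together with a set $I$ of firms, such that $x_j(z)$ is a known affine function on $Z$ for each $j\notin I$. At a node we store $f_1$, $\sum_jx_j$ and $Bx$ with these functions substituted. They are polynomials of degree at most two in $z$ and $(x_j)_{j\in I}$.

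**ALGORITHM 2**

*Start.* Fix $r>2$ and process the node $(\mathbb R^d,\{1,\dots,n\})$.

*Node with $I\neq\emptyset$.* Sample from the $2|I|$ hyperplanes (2.3) with $j\in I$, repeating until the conclusion of the Sampling Theorem holds. For each simplex $\Delta$, let $I_\Delta$ consist of the firms of $I$ having a hyperplane that meets the interior of $\Delta$. The other firms of $I$ have affine $x_j(z)$ on $\Delta$. Substitute these functions and process $(Z\cap\Delta,I_\Delta)$.

*Node with $I=\emptyset$.* For every $J\subset\{1,\dots,\ell\}$, minimize $f_1(t,x(z))$ subject to
$$z\in Z,\quad t\in T,\quad s=\sum_jx_j(z),\quad \lambda\geqslant0,\quad Bx(z)\leqslant b,$$
$$(Bx(z))_k=b_k\ \ (k\in J),\qquad\lambda_k=0\ \ (k\notin J).$$

*End.* Return $(t,x(z))$ for the best $z$ found.

**THEOREM 3.2.** *Fix $m$, $\ell$ and $\delta>0$. For a suitable constant $r$, Algorithm 2 always solves (PV) exactly, and its expected running time is $n^{d+\delta}L^{O(1)}$.*

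*Proof.* The polyhedra at the terminal nodes cover $\mathbb R^d$, so correctness follows from Lemma 2.1(ii).

Put $\rho=r/2$. Choose $r$ so large that the number $O((r\log r)^d)$ of children of a node is at most $\rho^{d+\delta/2}$. A node of depth $i$ has $|I|\leqslant n\rho^{-i}$, so the depth is at most $1+\log_\rho n$. Sampling, testing and substituting take an expected number $O(|I|^2)$ of arithmetic operations at a nonterminal node. Since $d\geqslant2$, these nodes together require
$$O\Big(\sum_{i\leqslant\log_\rho n}\rho^{i(d+\delta/2)}\,n^2\rho^{-2i}\Big)=O(n^{d+\delta/2})$$
operations in expectation. There are $O(n^{d+\delta/2})$ terminal nodes. Each solves $2^\ell$ convex quadratic programs with $d$ variables and $O(1+\log n)$ constraints.

Each simplex is determined by a bounded number of input hyperplanes. Each stored coefficient is a sum of $O(n^2)$ products of at most three numbers of length $O(L)$ with a common denominator. So the data of every node have $O(L+\log n)$ bits per number. The resulting powers of $\log n$ are absorbed by $n^{\delta/2}$. □

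## 4. Worst-Case Examples

### 4.1. A MARKET THAT EVALUATES A RECURSION

Let $N\geqslant2$. For $u\in[0,N]$ define the *staircase* $\theta(u)\in[0,1]^N$ by
$$\theta_h(u):=\min\{1,\max\{0,u-h+1\}\},\qquad h=1,\dots,N.$$
It has the form $(1,\dots,1,*,0,\dots,0)$, and its entries sum to $u$.

Split $y\in[0,1]^{qN}$ into blocks $y_i=(y_{i1},\dots,y_{iN})$, $i=1,\dots,q$. A *recursion* is a list of linear forms $A_2,\dots,A_q$ with integer coefficients of absolute value at most $N$, such that $A_i$ depends only on $y_1,\dots,y_{i-1}$ and takes a value in $[0,N]$ whenever these blocks are staircases. It assigns to $u\in[0,N]$ the point $Y(u)$ given by
$$y_1=\theta(u),\qquad y_i=\theta(A_i(y))\quad(i=2,\dots,q).$$

**LEMMA 4.1.** *Given a recursion, one can compute in polynomial time constant intercepts $a_j$, capacities $\xi_j$ with $\sum_j\xi_j\leqslant1/2$, and $B\geqslant0$, $b\geqslant0$, for $qN$ firms and $q-1$ materials, with the following property. In suitable coordinates $y_j=x_j/\xi_j$ or $y_j=1-x_j/\xi_j$, the solution of*
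$$\min\Big\{\tfrac12\|x\|^2-\sum_j(a_j+\pi)x_j: x\in C\Big\}\tag{4.1}$$
*is $Y(u(\pi))$ for every $\pi\in[-2,2]$. The function $u$ is continuous, with $u(\pi)=0$ for $\pi\leqslant0$ and $u(\pi)=N$ for $\pi\geqslant1$.*

*Proof.* The firms are the pairs $j=(i,h)$.

*Step 1: coordinates.* Define integer row vectors by
$$R_1y:=\sum_hy_{1h},\qquad R_iy:=\sum_hy_{ih}-A_i(y)\quad(i\geqslant2),$$
$$W:=\sum_{i\geqslant2}(N+1)^{i-1}R_i,\qquad U_i:=W+R_i\quad(i\geqslant1).$$
All entries of the $R_i$ have absolute value at most $N$, and $W_j$ is a multiple of $N+1$. Hence, if $W_j\neq0$, all the numbers $U_{ij}$ have the sign of $W_j$. If $W_j=0$, then $R_{ij}=0$ for all $i\geqslant2$, because the first nonzero one would be divisible by $N+1$. In that case $j$ lies in the first block, $U_{1j}=1$, and $U_{ij}=0$ for $i\geqslant2$. In both cases
$$U_{1j}\neq0,\qquad U_{ij}/U_{1j}\geqslant0.\tag{4.2}$$
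Put
$$\xi_j:=|U_{1j}|,\qquad x^0_j:=\max\{0,-U_{1j}\},\qquad x_j(y):=x_j^0+U_{1j}y_j .$$
Then $x_j$ equals $\xi_jy_j$ or $\xi_j(1-y_j)$.

*Step 2: an auxiliary problem.* For $i=q,q-1,\dots,1$ define
$$D_i:=\sum_j\xi_j^2+N\sum_{i'>i}\Lambda_{i'},\qquad\Lambda_i:=3(N+1)D_i,\qquad c_{ih}:=3hD_i .$$
Let $|\lambda_1|\leqslant2\Lambda_1$, and let $y$ minimize
$$\tfrac12\|x(y)\|^2+c^Ty-\lambda_1R_1y+\sum_{i\geqslant2}\Lambda_i|R_iy|$$
over the unit cube. By the subgradient optimality condition, there are $\lambda_i\in[-\Lambda_i,\Lambda_i]$, $i\geqslant2$, such that $y$ minimizes over the cube the function
$$\tfrac12\|x(y)\|^2+c^Ty-\sum_{i\geqslant1}\lambda_iR_iy.\tag{4.3}$$
Moreover, $\lambda_i=\Lambda_i$ if $R_iy<0$, and $\lambda_i=-\Lambda_i$ if $R_iy>0$.

The derivative of (4.3) with respect to $y_j$, $j=(i,h)$, is
$$3hD_i-\lambda_i+\Big(U_{1j}x_j-\sum_{i'>i}\lambda_{i'}R_{i'j}\Big).$$
The term in parentheses has absolute value at most $D_i$. Hence the derivatives increase strictly with $h$, and each block $y_i$ is a staircase $\theta(u_i)$. If $\lambda_i\geqslant\Lambda_i$, all derivatives in block $i$ are negative, so $u_i=N$. If $\lambda_i\leqslant0$, they are all positive, so $u_i=0$.

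For $i\geqslant2$ we have $R_iy=u_i-A_i(y)$ with $A_i(y)\in[0,N]$. If $R_iy<0$, then $u_i=N$, and if $R_iy>0$, then $u_i=0$. Both are impossible. Therefore $y=Y(u_1)$, and
$$R_iy=0,\qquad U_iy=0\qquad(i\geqslant2).\tag{4.4}$$

*Step 3: material constraints.* From the definition of the $U_i$,
$$W=\sum_{i\geqslant2}\omega_iU_i,\qquad\omega_i:=\frac{(N+1)^{i-1}}{1+\sum_{i'\geqslant2}(N+1)^{i'-1}}\in[0,1].$$
Consequently
$$\sum_{i\geqslant1}\lambda_iR_i=\lambda_1U_1-\sum_{i\geqslant2}\mu_iU_i,\qquad\mu_i:=\omega_i\sum_{i'\geqslant1}\lambda_{i'}-\lambda_i .$$
Here $|\mu_i|\leqslant\sum_{i'}|\lambda_{i'}|\leqslant M:=3\Lambda_1$. Thus (4.3) is the Lagrangian, with nonnegative multipliers $M+\mu_i$, of the problem
$$\min\Big\{\tfrac12\|x(y)\|^2+c^Ty-M\sum_{i\geqslant2}U_iy-\lambda_1U_1y:\ 0\leqslant y\leqslant1,\ U_iy\leqslant0\ (i\geqslant2)\Big\}.$$
By (4.4), $y$ solves this problem. Since $U_1y=\sum_j(x_j-x_j^0)$, in the variables $x$ it is (4.1), up to an additive constant, with $\pi=\lambda_1$ and
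$$a_j=\frac{M\sum_{i\geqslant2}U_{ij}-c_j}{U_{1j}},\qquad b_{i-1,j}=\frac{U_{ij}}{U_{1j}},\qquad b=Bx^0.\tag{4.5}$$
By (4.2), $B\geqslant0$ and $b\geqslant0$.

Finally divide $x,\xi,a,b,\pi$ by $\Lambda_1$. This gives the stated ranges of $\pi$, and the total capacity becomes at most $1/2$. The solution of (4.1) is the projection of $(a_j+\pi)_j$ onto $C$, so $u$ is continuous. All integers in the construction have $O(q\log N)$ bits. □

The *zigzag recursion* is
$$A_i(y):=N\sum_h(-1)^{h+1}y_{i-1,h}.$$
On staircases it reads $u_i=N\chi(u_{i-1})$, where $\chi(u)$ is the distance from $u$ to the nearest even integer. The function $\chi$ maps each interval $(p-1,p)$ onto $(0,1)$. Choosing $u_q,u_{q-1},\dots,u_1$ in this order, we obtain the following property.

**(Z)** *For every $p\in\{1,\dots,N\}^q$, some $u_1$ gives $u_i\in(p_i-1,p_i)$ for all $i$.*

**EXAMPLE 1.** For the zigzag recursion with $q=N=2$ we get $U_1=(-5,7,3,3)$ and $U_2=(-8,8,4,4)$. Before the final scaling, the material constraint is
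$$\tfrac85x_1+\tfrac87x_2+\tfrac43x_3+\tfrac43x_4\leqslant8 .$$
As $\pi$ rises, the output passes through $(5,0,0,0)$, $(0,0,3,3)$ and $(0,7,0,0)$. The material moves to the firms that need less of it per unit, and the second block enters the market and leaves it again.

The next lemma adds $m$ blocks controlled by $t$. Their total output zigzags, so the market price can drive the recursion without using up a material.

**LEMMA 4.2.** *For all $m\geqslant1$, $\ell\geqslant0$ and $N\geqslant2$ there is a market with $d$ blocks of $N$ firms, and coordinates $y$ as in Lemma 4.1, such that:*

*(i) at every point of $\mathcal V$, each block $y_i$ is a staircase $\theta(u_i)$;*

*(ii) for every $p\in\{1,\dots,N\}^d$, some point of $\mathcal V$ has $u_i\in(p_i-1,p_i)$ for all $i$.*

*For fixed $m$ and $\ell$, the capacities take a bounded number of values and $L=O(\log N)$.*

*Proof.* Put $s_0:=3\lfloor N/2\rfloor$, $G:=6N+8$ and $T:=[0,N+1]^m$. The last $\ell+1$ blocks are the firms given by Lemma 4.1 for the zigzag recursion, with $s_0+2$ added to every intercept.

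For $i\leqslant m$, firm $(i,h)$ uses no material and has capacity $3/m$ and intercept $(-1)^{h+1}G(t_i-h)$. Its coordinate is $y_{ih}=mx_{ih}/3$ for odd $h$, and $y_{ih}=1-mx_{ih}/3$ for even $h$. On $C$ we have $0\leqslant s\leqslant3N+1/2$, so $s+3/m<G/2$. Therefore formula (2.1) gives
$$y_{ih}=0\ \text{ if }t_i\leqslant h-\tfrac12,\qquad y_{ih}=1\ \text{ if }t_i\geqslant h+\tfrac12.\tag{4.6}$$

(i) By (4.6) the first $m$ blocks are staircases. Their total output is
$$s_0+\frac3m\sum_{i\leqslant m}\chi(u_i)\in[s_0,s_0+3].\tag{4.7}$$
Hence $\pi:=s_0+2-s$ lies in $[-3/2,2]$. For the remaining firms, the conditions of Lemma 2.1(ii) are the Kuhn–Tucker conditions of (4.1) with this $\pi$. So their blocks are staircases too.

(ii) By (Z) and the continuity of $u$, some $\pi\in[0,1]$ makes the solution of (4.1) place the last $\ell+1$ blocks in the required intervals. Let $s'\in[0,1/2]$ be their total output. For $i\leqslant m$ choose $u_i\in(p_i-1,p_i)$ with
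$$\chi(u_i)=(2-\pi-s')/3\in(0,1),$$
and put $y_i=\theta(u_i)$. By (4.7), the total output is $s=s_0+2-\pi$. Thus the last $\ell+1$ blocks satisfy (2.1) with the multipliers of (4.1).

Define $t_i$ by $(-1)^{p_i+1}G(t_i-p_i)=s+x_{ip_i}$. Then firm $(i,p_i)$ satisfies (2.1), and $|t_i-p_i|<1/2$. By (4.6), the other firms of block $i$ satisfy (2.1) as well. Hence $(t,x)\in\mathcal V$.

For the zigzag recursion, $U_{1j}$ depends only on the block of $j=(i,h)$ and the parity of $h$. By (4.5), the product of $m\Lambda_1$ and these at most $2(\ell+1)$ values is a common denominator. This proves the last assertion. □

### 4.2. LOWER BOUNDS

**THEOREM 4.1.** *For $n\geqslant2d$ there is a market with $n$ firms, $m$ parameters and $\ell$ materials for which $\mathcal V$ is not a union of fewer than $\lfloor n/d\rfloor^d$ convex sets. Hence, for fixed $m$ and $\ell$, the worst-case number of convex pieces is $\Theta(n^{m+\ell+1})$ for $\mathcal V$ and $\Theta(n^{m+1})$ for $\mathcal E$.*

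*Proof.* Apply Lemma 4.2 with $N=\lfloor n/d\rfloor$. Add $n-dN$ firms with intercept zero, which never produce. For each $p$ take a point as in part (ii) of that lemma. If $p_i\neq p_i'$, the midpoint of the two points has two entries of block $i$ strictly between 0 and 1. By part (i) it is not in $\mathcal V$. So a convex subset of $\mathcal V$ contains at most one of these $N^d$ points.

The case $\ell=0$ gives the lower bound for $\mathcal E$, and unused materials can be added to it. The upper bounds are those of Theorem 2.1. □

To encode a vertex of a graph with vertex set $\{1,\dots,\nu\}$, where $3\nu\leqslant N$, we put
$$v_{ip}:=y_{i,3p-2}-y_{i,3p},\qquad p=1,\dots,\nu .$$
If $y_i=\theta(u_i)$, then $v_{ip}\in[0,1]$. It vanishes unless $3p-3<u_i<3p$, and it equals 1 for $3p-2\leqslant u_i\leqslant3p-1$. In particular, at most one of $v_{i1},\dots,v_{i\nu}$ is nonzero.

We use the *minimum-weight clique hypothesis* (see [9]) in the following form. For every fixed $d\geqslant3$ there is a constant $c$ such that no algorithm, even a randomized one, computes the minimum weight of a $d$-clique in a graph with $\nu$ vertices and integer edge weights in $[1,\nu^c]$ in time $O(\nu^{d-\delta})$ with $\delta>0$.

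**THEOREM 4.2.** *Assume the minimum-weight clique hypothesis, and fix $m$, $\ell$ and $\delta>0$. If $m+\ell\geqslant2$, then (PV) cannot be solved in time $n^{m+\ell+1-\delta}L^{O(1)}$. If $m\geqslant2$, then (PE) cannot be solved in time $n^{m+1-\delta}L^{O(1)}$.*

*Proof.* Let $w_{pp'}$ be the edge weights. Put $w_{pp'}:=d^2\nu^c$ if $p=p'$ or $pp'$ is not an edge. It suffices to compute
$$w^*:=\min_{p_1,\dots,p_d}\sum_{i<i'}w_{p_ip_{i'}} .$$
Take the market of Lemma 4.2 with $N=3\nu$. Put $H:=d\sum_{p,p'}w_{pp'}$ and
$$f_1:=\sum_{i<i'}\sum_{p,p'}w_{pp'}v_{ip}v_{i'p'}+H\sum_{i,p}(v_{ip}^2-3v_{ip}).$$
The Hessian with respect to $v$ is diagonally dominant, so $f_1$ is convex in $v$ and hence in $x$. For $0\leqslant v\leqslant1$, every partial derivative is at most $H+2H-3H=0$.

At a point of $\mathcal V$, each block has at most one nonzero $v_{ip}$. Raising that entry to 1, or any one entry if all vanish, does not increase the expression for $f_1$. Hence $f_1\geqslant w^*-2dH$ on $\mathcal V$. By Lemma 4.2(ii), any choice of one unit vector $(v_{ip})_p$ per block occurs on $\mathcal V$. So the optimal value of (PV) is $w^*-2dH$.

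The instance has $n=3d\nu$ and $L=O(\log\nu)$, and it is built in time $\nu^2(\log\nu)^{O(1)}$. Since $d\geqslant3$, the first assertion follows. The second is the case $\ell=0$, with unused materials added. □

**THEOREM 4.3.** *Deciding whether the optimal value of (PV) is at most zero is NP-hard, and W[1]-hard with respect to $\ell$. This holds even if $m=1$, every intercept has the form $a_j(t)=\bar a_j-t$, and $f_1$ is an affine function of $x$.*

*Proof.* We reduce from the problem of deciding whether a graph with $\nu\geqslant3$ vertices has a clique of size $g$, where $2\leqslant g\leqslant\nu$. It is NP-hard, and W[1]-hard with respect to $g$ [3].

Let $N=\nu^2$. The first $g$ blocks follow the zigzag recursion. For each pair $i<i'\leqslant g$ we append a block with the linear form
$$A_{ii'}(y):=\sum_p(p-1)(\nu v_{ip}+v_{i'p}).$$
Its coefficients have absolute value at most $N$, and on staircases its value $u_{ii'}$ lies in $[0,N-1]$. So this is a recursion, and Lemma 4.1 yields a market with $\ell=g-1+\binom g2$ materials.

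Give the firms the intercepts $a_j+2-t$, with $T=[0,2]$. By Lemma 2.1(ii), the variational equilibrium solves (4.1) with $\pi=2-t-s\in[-1/2,2]$. This $\pi$ is continuous in $t$. It is at least $3/2$ at $t=0$ and at most $0$ at $t=2$. Hence the variational equilibria are exactly the points $Y(u)$, $0\leqslant u\leqslant N$.

Define $\psi(\nu(p-1)+p'-1):=0$ whenever $pp'$ is an edge, and $\psi:=1$ at all other integers of $[0,N]$. Extend $\psi$ by linear interpolation, so that
$$\psi(u)=\psi(0)+\sum_h\big(\psi(h)-\psi(h-1)\big)\theta_h(u).$$
By this formula,
$$f_1:=\sum_{i\leqslant g}\Big(1-\sum_pv_{ip}\Big)+\sum_{i<i'\leqslant g}\psi(u_{ii'})$$
is given on $\mathcal V$ by an affine function of $x$, and all its terms are nonnegative there.

The first sum vanishes exactly when each block $i\leqslant g$ has $v_{ip_i}=1$ for some $p_i$. The second sum then vanishes exactly when $p_1,\dots,p_g$ form a clique. By (Z), every choice of $p_1,\dots,p_g$ occurs. Thus the optimal value is zero if a clique exists, and positive otherwise. The reduction takes polynomial time. □

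**REMARK 4.1.** On the markets of Theorem 4.3, the leader's decision problem is solvable in time $2^\ell$ times a polynomial if the firms play the best equilibrium (Theorem 3.1) or the worst one (Corollary 3.1). It is W[1]-hard for the variational equilibrium, whose value lies between those two.

**THEOREM 4.4.** *Under the strong exponential time hypothesis, (PE) cannot be solved in time $(2-\delta)^\ell$ times a polynomial for any $\delta\in(0,1)$. This holds even if the data do not depend on $t$ and $f_1$ is linear.*

*Proof.* The hitting set problem asks whether given sets $S_1,\dots,S_H\subset\{1,\dots,\nu\}$ are all met by some set of at most $g\leqslant\nu$ elements. Under the hypothesis, it cannot be solved in time $(2-\delta)^\nu$ times a polynomial [2].

Take firms with outputs $z_1,\dots,z_\nu$ and $w_1,\dots,w_H$, all with capacity 1 and intercept $g+1$. Impose the $\nu+1$ material constraints
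$$\sum_kz_k\leqslant g,\qquad z_k+\sum_{j:\,k\in S_j}w_j\leqslant1\quad(k=1,\dots,\nu),$$
and let $f_1:=\sum_jw_j$.

At an equilibrium with $w=0$ we have $s\leqslant g$. By Lemma 2.1(i), every firm $w_j$ is then blocked. Hence $\{k:z_k=1\}$ meets every $S_j$, and it has at most $g$ elements.

Conversely, enlarge a hitting set to exactly $g$ elements, let $z$ be its indicator vector, and let $w=0$. Every firm is blocked and $[a_j-s]_j=1$ for all $j$, so this is an equilibrium. Thus the optimal value is zero exactly when a hitting set exists. □

## 5. Conclusions

We have compared two versions of the leader's problem in a linear oligopolistic market with shared materials. Over all equilibria, it only matters which materials are exhausted, and each material doubles the work of Algorithm 1. At the variational equilibrium each material also has a common shadow price, and in the worst case it multiplies the number of convex pieces by a factor of order $n$. For fixed $m$ and $\ell$ the counts $n^{m+1}$ and $n^{m+\ell+1}$ are sharp unconditionally. The lower bounds on running time rest on the stated complexity hypotheses.

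All the results concern exact optimization. The markets of Section 4.1 use binding capacities of very different sizes, and we have not determined the exponents for markets in which no capacity binds.
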